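# A Short Convergence Proof of the Outer Approximation Method for the Minimum Maximal Flow Problem with Integer Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto and Zenke proved that their outer approximation method finds the minimum value of a maximal flow in finitely many iterations, provided the network has positive integer capacities, a nonzero feasible flow, and no path from the sink to the source. We give a short proof for the same algorithm under the same assumptions. One longest-path labeling of the nodes replaces both the connectedness theorem for efficient sets and the duality analysis of the extended gap function, and no perturbed problem is needed. The proof covers every tolerance $\varepsilon\in(0,1)$, bounds the number of iterations, and shows how to recover an optimal flow from the output.

*Key words and phrases.* Minimum maximal flow, outer approximation, gap function, node potential, finite convergence.

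## 1. Introduction

Let a directed network be given with a source $s$, a sink $t$, $m$ inner nodes and $n$ arcs. Arc $h$ runs from $\partial^+h$ to $\partial^-h$ and has capacity $c_h$. Let $A$ be the $m\times n$ matrix for which $Ax$ lists the net outflows of $x\in\mathbb R^n$ at the inner nodes. Let $d$ be the row vector, with entries $0,\pm1$, for which $dx$ is the net outflow at $s$. The *feasible flows* form the polytope

$$X=\{\,x\in\mathbb R^n \mid Ax=0,\ 0\le x\le c\,\},$$

whose vertex set we write as $X_V$. A flow $x\in X$ is *maximal* if $y\in X$ and $y\ge x$ force $y=x$. With $X_M$ the set of maximal flows, the *minimum maximal flow problem* is

$$(mmF)\qquad \left|\ \begin{array}{ll}\min & dx\\ \text{s.t.} & x\in X_M.\end{array}\right.$$

Its optimal value is denoted by $\phi^*$. We keep the standing assumptions of Yamamoto–Zenke [9]:

**(A)** The capacities are positive integers, $X\ne\{0\}$, and there is no directed path from $t$ to $s$.

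The last condition gives $dx\ge0$ on $X$. Indeed, the set of nodes from which $s$ can be reached misses $t$ and has no entering arc, so $dx$ equals the total flow leaving this set.

The problem goes back to Shi–Yamamoto [6]. Shigeno–Takahashi–Yamamoto [7] and Gotoh–Thoai–Yamamoto [1] treated it by combining local and global search. D.C. formulations appear in Muu–Shi [4] and Muu–Thuy [5], and a mixed integer formulation in Lu–Mizuno–Shi [3]. Yamamoto–Zenke [9] designed an outer approximation (OA) method, and their main result, Theorem 4.16, says that it is correct and finite under (A).

Our aim is a simpler proof of that theorem. The proof in [9] has four main parts, which we replace as follows.

1. It quotes the theorem that an efficient set is a connected union of faces. We obtain the two consequences that the method needs from an explicit weight vector.
2. It identifies the extended gap function with the ordinary one by dualizing twice and bounding the basic solutions of a totally unimodular system. We need only one line of inequalities with the same weight vector.
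3. It justifies the stopping rule through the optimal solutions of a perturbed problem and a second tolerance. We use a single inequality valid at every feasible flow.
4. It proves finiteness in two phases, aiming at an outer polytope that lies in $X$ and misses $X_M$. We count the iterations directly.

No result of [9] is assumed, and the ideas we retain from it are credited where they occur. The same authors returned to the OA method in [10], whose abstract announces the same conclusion, again based on the extended gap function, $\varepsilon$-optimal solutions and local search. We have not been able to examine the proof in [10]. Our detailed comparison is therefore with [9], and we claim no priority over [10] for the by-products of our proof. We know of no other proof of the theorem.

Section 2 constructs the weights and draws their consequences. Section 3 states the method and proves the theorem. Section 4 contains closing remarks.

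We write $e$ for the row vector of ones and $e_h$ for the $h$th unit row vector. Closed and open segments are written $[v,w]$ and $(v,w)$, and $\partial S$ is the relative boundary of a set $S$. Besides elementary facts on faces of polytopes, we use two textbook results:

- Since $c$ is integral, every vertex of $X$ is integral (Hoffman–Kruskal [2]).
- A finite concave function on $\mathbb R^n$ is continuous, and its minimum over a polytope is attained at a vertex.

## 2. Maximal Flows and Extended Gap Function

### 2.1. Weights of a Maximal Flow.

For a row vector $\lambda$, let $F(\lambda)$ be the face of $X$ on which $\lambda x$ is maximized. By the definition of maximality,

$$F(\lambda)\subseteq X_M\quad\text{if all entries of }\lambda\text{ are positive.}\tag{2.1}$$

In particular, any vertex of $F(e)$ belongs to $X_M\cap X_V$.

It is classical that every efficient point lies in such a face (see Steuer [8]), and Shigeno–Takahashi–Yamamoto [7] showed that small weights suffice for flows. The next lemma is essentially their result. We prove it by the usual longest-path labeling of an acyclic graph.

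**Lemma 2.1.** *Every $x\in X_M$ lies in $F(\lambda)$ for some $\lambda$ with $e\le\lambda\le ne$.*

*Proof:* Merge $s$ and $t$ into one node, so that feasible flows are conserved at all nodes. Call an arc $h$ *slack* if $x_h<c_h$. The slack arcs contain no directed cycle or loop, since otherwise $x$ could be increased along it.

Let $\pi(i)\in\{0,\dots,n\}$ be the largest number of arcs in a directed path of slack arcs ending at node $i$, and put

$$p_h=\pi(\partial^-h)-\pi(\partial^+h),\qquad \lambda_h=\max\{1,p_h\}.$$

Then $e\le\lambda\le ne$, and conservation gives $py=0$ for all $y\in X$. On slack arcs $p_h\ge1$, so the nonnegative vector $\lambda-p$ vanishes there. Hence for every $y\in X$,

$$\lambda y=(\lambda-p)y\le(\lambda-p)c=(\lambda-p)x=\lambda x.\qquad\square$$

**Corollary 2.2.** *The smallest face of $X$ containing a maximal flow lies in $X_M$. The value $\phi^*$ is attained at a vertex of $X$ and is a nonnegative integer.*

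*Proof:* The first claim follows from Lemma 2.1 and (2.1). Thus $X_M$ is a nonempty finite union of faces, and on each face $dx$ is minimized at a vertex, which is integral. $\square$

For $w\in X_M\cap X_V$, let

$$N_M(w)=\{\,v\in X_M\cap X_V\mid [w,v]\text{ is an edge of }X\,\}.$$

In place of the connectedness theorem, one ratio test from parametric linear programming is enough.

**Lemma 2.3.** *If $w\in X_M\cap X_V$ and $X_M\ne\{w\}$, then $N_M(w)\neq\emptyset$.*

*Proof:* A maximal flow other than $w$ must exceed $w$ on some arc $h$. Hence $U=\{v\in X_V\mid v_h>w_h\}$ is nonempty. Take $\lambda$ for $w$ from Lemma 2.1 and set

$$\theta=\min_{v\in U}\frac{\lambda(w-v)}{v_h-w_h}\ge0,\qquad \mu=\lambda+\theta e_h .$$

Then $\mu(v-w)=\lambda(v-w)+\theta(v_h-w_h)\le0$ for every $v\in X_V$. For $v\in U$ this holds by the choice of $\theta$, and for $v\notin U$ both terms are nonpositive. Equality holds for some $v\in U$. So the face $F(\mu)$ contains $w$ and another vertex, and therefore contains an edge at $w$. By (2.1) this edge lies in $X_M$. $\square$

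### 2.2. Extended Gap Function.

The *extended gap function* of [9] is

$$\bar g(x)=\max\{\,e(y-x)-n\,eu\mid y\in X,\ u\ge x-y,\ u\ge0\,\},\qquad x\in\mathbb R^n .$$

This linear program in $(y,u)$ is feasible and bounded above, so $\bar g$ is finite. Its objective and constraints are jointly linear in $(x,y,u)$, so $\bar g$ is concave, and hence continuous. The choice $u=0$ gives

$$\bar g(x)\ge e(y-x)\quad\text{whenever } y\in X,\ y\ge x. \tag{2.2}$$

Part (i) of the next lemma is the familiar argument that a penalty larger than the multipliers is exact. Part (ii) compares a flow with a maximal flow above it, as in Lemmas 4.10 and 5.1 of [9].

**Lemma 2.4.** *Let $x\in X$.*

*(i) If $x\in X_M$ then $\bar g(x)=0$, and otherwise $\bar g(x)>0$.*

*(ii) Let $\hat x$ maximize $ey$ over $\{y\in X\mid y\ge x\}$. Then $\hat x\in X_M$ and $\phi^*\le d\hat x\le dx+\bar g(x)$.*

*Proof:* (i) By (2.2), $\bar g(x)\ge0$, with strict inequality if $x\notin X_M$. If $x\in X_M$, take $\lambda$ from Lemma 2.1. Every pair $(y,u)$ admissible for $\bar g(x)$ has $\lambda(x-y)\ge0$, and so

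$$e(y-x)\le(\lambda-e)(x-y)\le(\lambda-e)u\le n\,eu .$$

Thus $\bar g(x)\le0$.

(ii) The flow $\hat x$ is maximal by its choice. Since $d\le e$ and $\hat x\ge x$, (2.2) gives $d(\hat x-x)\le e(\hat x-x)\le\bar g(x)$. $\square$

## 3. Outer Approximation Method for $(mmF)$

Both procedures in this section are those of [9]. We keep the step labels of the OA method and attach the iteration index to the incumbent $\bar x$.

### 3.1. Local Search.

Given $w\in X_M$, the procedure LS$(w)$ starts at a vertex minimizing $dx$ over the smallest face of $X$ containing $w$. As long as the current vertex $v$ has a neighbor in $N_M(v)$ of smaller flow value, it moves to one of least value.

The starting vertex is maximal by Corollary 2.2, and no vertex is visited twice. Hence the procedure ends, and its output $z$ satisfies

$$z\in X_M\cap X_V,\qquad dz\le dw. \tag{3.1}$$

### 3.2. Algorithm and Its Convergence.

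Fix $\varepsilon\in(0,1)$. This covers the range $0<\varepsilon<1/\delta_s$ used in [9], where $\delta_s$ is the number of arcs leaving $s$. Put $\bar G_\varepsilon=\{x\in\mathbb R^n\mid\bar g(x)\ge\varepsilon\}$.

Applying (2.2) with $x=0$ and $y$ a nonzero vertex of $X$ gives $\bar g(0)\ge1>\varepsilon$. So $0$ is an interior point of the closed set $\bar G_\varepsilon$, and by continuity

$$\bar g=\varepsilon\ \text{ on }\partial\bar G_\varepsilon,\qquad (0,v)\cap\partial\bar G_\varepsilon\ne\emptyset\ \text{ whenever }\bar g(v)\le0. \tag{3.2}$$

By a *cut* we mean one of the $2m+n$ inequalities in the system $Ax\le0$, $-Ax\le0$, $x\le c$.

`/** OA method for (mmF) **/`

- **⟨0⟩** (initialization) Take $w^0\in X_M\cap X_V$. If $N_M(w^0)=\emptyset$, stop and report $w^0$ as the only optimal solution. Otherwise let $\bar x^0$ be the output of LS$(w^0)$, put $c_{\max}:=\max\{ex\mid x\in X\}$ and
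 $$P^0:=\{\,x\ge0\mid ex\le c_{\max},\ dx\le d\bar x^0\,\},$$
 and begin with $k:=0$.
- **⟨k⟩** (iteration $k$) Let $v^k$ minimize $\bar g$ among the vertices of $P^k$.
  - **⟨k1⟩** (termination) If $d\bar x^k=0$ or $\bar g(v^k)>0$, stop and report $\lceil d\bar x^k\rceil$ as the optimal value. Otherwise take $x^k\in(0,v^k)\cap\partial\bar G_\varepsilon$.
  - **⟨k2⟩** (update) If $x^k\in X$, let $y^k$ be the point of $[x^k,v^k]\cap\partial X$ nearest to $v^k$, and distinguish two cases.
    - **⟨k2.1⟩** If $y^k\in X_M$, let $z^k$ be the output of LS$(y^k)$ and take $\bar y^k\in(0,z^k)\cap\partial\bar G_\varepsilon$. Let $\bar x^{k+1}$ be $\bar y^k$ if $d\bar y^k\le dx^k$, and $x^k$ if not. Form $P^{k+1}$ by adding $dx\le d\bar x^{k+1}$ to $P^k$.
    - **⟨k2.2⟩** If $y^k\notin X_M$, let $\bar x^{k+1}:=x^k$. Form $P^{k+1}$ by adding to $P^k$ both $dx\le d\bar x^{k+1}$ and a cut violated by $v^k$.
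  - **⟨k3⟩** If $x^k\notin X$, let $\bar x^{k+1}:=\bar x^k$. Form $P^{k+1}$ by adding to $P^k$ a cut violated by $v^k$.
  - **⟨k4⟩** List the vertices of $P^{k+1}$ and pass to iteration $k+1$.

**Theorem 3.1.** *Assume (A) and let $\varepsilon\in(0,1)$. Whatever choices are made, every step of the OA method can be carried out, and the method stops with a correct report. If it does not stop in Step 0, it completes at most*

$$2m+n+(d\bar x^0-\phi^*+1)$$

*iterations before stopping in Step k1.*

*Proof:* A report in Step 0 is correct by Lemma 2.3, so suppose the method continues. We show by induction that at the start of iteration $k$,

$$\begin{gathered}\bar x^k\in X,\qquad \bar g(\bar x^k)\le\varepsilon,\\ P^k=\{\,x\ge0\mid ex\le c_{\max},\ dx\le d\bar x^k,\ x\text{ satisfies the cuts added so far}\,\}.\end{gathered}\tag{3.3}$$

For $k=0$ this follows from (3.1) and Lemma 2.4(i). Under (3.3), $P^k$ is a nonempty polytope containing every $x\in X$ with $dx\le d\bar x^k$. In particular $v^k$ exists.

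(validity of the steps) Assume (3.3), and suppose that iteration $k$ does not stop. Then $\bar g(v^k)\le0$, so $v^k\neq0$, and $x^k$ exists by (3.2). By Lemma 2.4(i), $v^k$ is maximal if it lies in $X$.

Suppose $x^k\in X$, and let $y$ be the point of $[x^k,v^k]\cap X$ nearest to $v^k$. No point $(1+\delta)y$ with $\delta>0$ lies in $X$. This follows from the choice of $y$ if $y\ne v^k$, and from maximality if $y=v^k$. These points lie in the affine hull of $X$, because $0,y\in X$. Hence $y\in\partial X$, so $y^k$ exists and equals $y$. In Step k2.1, the point $\bar y^k$ exists by (3.2), since $\bar g(z^k)=0$.

If $v^k\in X$, then $x^k\in X$ and $y^k=v^k\in X_M$, so Step k2.1 is executed. Steps k2.2 and k3 are therefore reached only when $v^k\notin X$. As $v^k\ge0$, a violated cut is then available.

Step k3 clearly preserves (3.3). In Step k2 we have $x^k=\alpha v^k$ and $y^k=\beta v^k$ with $0<\alpha\le\beta\le1$, and $dx^k\ge0$ because $x^k\in X$. Together with $v^k\in P^k$ this gives

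$$d\bar x^{k+1}\le dx^k\le dy^k\le dv^k\le d\bar x^k. \tag{3.4}$$

So the new bound on $dx$ implies the old one. The new incumbent, $x^k$ or $\bar y^k$, lies in $X\cap\partial\bar G_\varepsilon$, where $\bar g=\varepsilon$. This proves (3.3) for $k+1$, and also shows that $d\bar x^k$ never increases.

(correctness) Suppose iteration $k$ stops. If $d\bar x^k=0$, then $d\bar x^k\le\phi^*$. If $\bar g(v^k)>0$, then $\bar g>0$ on $P^k$ by concavity. An optimal flow has $\bar g=0$, so it lies outside $P^k$, which means $d\bar x^k<\phi^*$. In both cases Lemma 2.4(ii) and (3.3) yield

$$d\bar x^k\le\phi^*\le d\bar x^k+\varepsilon<d\bar x^k+1. \tag{3.5}$$

Since $\phi^*$ is an integer, $\phi^*=\lceil d\bar x^k\rceil$.

(finiteness) A cut violated by $v^k\in P^k$ has not been added before. Hence Steps k2.2 and k3 together occur at most $2m+n$ times.

For Step k2.1 we use the strict decrease observed in [9, Lemma 4.15], which is verified as follows. Let this step occur at iterations $k<k'$, and write $\bar y^k=\tau z^k$ with $0<\tau<1$. Iteration $k+1$ does not stop, so $0<d\bar x^{k+1}\le\tau\,dz^k$. By (3.1) and (3.4),

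$$dz^{k'}\le dy^{k'}\le d\bar x^{k'}\le d\bar x^{k+1}<dz^k .$$

The values $dz^k$ are thus distinct integers between $\phi^*$ and $d\bar x^0$, and Step k2.1 occurs at most $d\bar x^0-\phi^*+1$ times. Each completed iteration executes exactly one of Steps k2.1, k2.2 and k3, which gives the bound. $\square$

Section 5 of [9] notes that the method returns the optimal value without an optimal flow. Two more linear programs supply one.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose the method stops in Step k1 of iteration $k$. Let $\hat x$ maximize $ey$ over $\{y\in X\mid y\ge\bar x^k\}$, and let $z$ be a vertex minimizing $dx$ over the smallest face of $X$ containing $\hat x$. Then $z$ solves $(mmF)$.*

*Proof:* By Lemma 2.4(ii) and Corollary 2.2, $z\in X_M$. Lemma 2.4(ii), (3.3) and (3.5) then give

$$\phi^*\le dz\le d\hat x\le d\bar x^k+\varepsilon<\phi^*+1.$$

Both $dz$ and $\phi^*$ are integers, so they are equal. $\square$

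## 4. Conclusion and Further Works

Under (A), the analysis of the OA method rests on one property of a maximal flow: once the source and sink are merged, its slack arcs form an acyclic graph. The resulting weights justify the initial test, the local search and the penalty coefficient $n$ in $\bar g$. Integrality then gives both the rounding rule and the iteration count.

The bound in Theorem 3.1 concerns iterations only. It gives no polynomial bound on the running time, since each iteration lists the vertices of a polytope. It also depends on the capacities through $d\bar x^0-\phi^*$. We do not know whether a suitable rule for choosing $v^k$ removes this dependence.
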